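\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\Opt}{\operatorname{Opt}}
\newcommand{\Int}{\operatorname{Int}}
\newcommand{\Path}{\operatorname{Path}}
\newcommand{\Univ}{\operatorname{Univ}}
\newcommand{\Bin}{\operatorname{Bin}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{A Short Proof of the General Runtime Bound for\\ Coevolutionary UMDA on Impartial Combinatorial Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coevolutionary algorithms learn games through self-play, so the opposition
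they face changes as they learn. Benford and Lehre showed that one such
algorithm, UMDA with binary tournament selection, nevertheless finds an
optimal strategy for every impartial combinatorial game, within a time
governed by a graph parameter called switchability.

We give a short, self-contained proof of their theorem, under the same
hypotheses and with the same runtime and failure probability. It rests on one
linear recurrence for the odds of making a mistake at a position. The
recurrence holds however large or small these odds are, which removes the
need for a global potential function or a case analysis. It also shows that
the sum over critical positions in the runtime bound need only be taken along
one directed path.
\end{abstract}

\section{Introduction}

In an impartial combinatorial game, two players alternately move a token
along the edges of a finite acyclic graph, and whoever cannot move loses. Nim
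and Chomp are familiar examples. These games make a demanding test for
coevolutionary algorithms (CoEAs), which judge a strategy only by its results
against other evolving strategies. A bad move may be rewarded because the
opponent fails to punish it, and a good move may go unnoticed because play
rarely reaches the position where it is available.

Benford and Lehre~\cite{BL-main} proved that the Univariate Marginal
Distribution Algorithm (UMDA) overcomes both obstacles on every such game.
The purpose of this paper is to give a simpler proof of their result, which
is stated in full as Theorem~\ref{thm:main}.

\begin{theorem}[Benford and Lehre, informal version]
On an impartial game with $n$ positions and switchability at most
$\overline{s}$, UMDA with suitable parameters finds an optimal strategy after
$n^{O(\overline{s}+1)}$ simulated games, with high probability.
\end{theorem}

Here is the idea. Fix a winning position $u$. Let $r$ be the probability that
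a simulated game visits $u$, and let $\omega$ be the odds that a sampled
strategy makes a mistake there. Once the positions that can follow $u$ have
been learned, a generation with small sampling error replaces $\omega$ by a
value $\omega'$ satisfying
\begin{equation}\label{eq:intro}
  \omega'\le\Bigl(1-\frac r4\Bigr)\omega+\frac{r}{18n}.
\end{equation}
The contraction comes from selection, and the additive term comes from the
lower border that UMDA imposes on its frequencies. Both effects are
proportional to $r$, so the fixed point $2/(9n)$ does not depend on $r$. Thus
\eqref{eq:intro} shows at once that $u$ is learned and that it stays learned,
however $r$ fluctuates. The theorem follows by working backwards through the
game.

The proof in~\cite{BL-main} derives an exact formula for the selection
probability of each move from a decomposition into six events. It then
analyses a piecewise potential function for the whole game. An individual bad
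move can gain frequency at the expense of worse ones, and the analysis treats
separately the cases where the bad moves have total probability above and
below $1/2$, with a further split near the border. We instead estimate the
\emph{total} probability of the good moves, which selection always increases
once the later positions are learned. A direct argument gives this estimate,
and the exact formula, the potential and the cases are no longer needed. We
also replace the coupling used to bound $r$ by a short induction. The only
result quoted without proof, beyond the definitions, is the Chernoff bound.

Sections~\ref{sect:games}, \ref{sect:umda} and~\ref{sect:switch} introduce
the games, the algorithm and switchability, with one lemma each. The theorem
is proved in Section~\ref{sect:main}, and Section~\ref{sect:applications}
records the form used in applications.

\subsection{Related work}

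\textbf{Runtime analysis of coevolution.} Runtime analysis of competitive
CoEAs began with Lehre's work on \textsc{Bilinear}~\cite{Lehre}. After
proving the general bound, Benford and Lehre~\cite{BL-RLO} obtained a much
better one for the particular game Reciprocal LeadingOnes, with the help of a
new stabilising operator. We know of no proof of the general theorem other
than that in~\cite{BL-main}.

\textbf{Sources of the ideas used here.} The setting and all definitions are
taken from~\cite{BL-main}, whose border operator adapts that of Ben Jedidia,
Doerr and Krejca~\cite{BDK}. Several ingredients of our proof also come
from~\cite{BL-main}: learning positions from the end of the game backwards,
applying concentration move by move, and bounding the loss at the border by
$O(r/n)$, which is done there in one of the two cases. The potential
in~\cite{BL-main} is built from logarithms of odds, and the use of odds to
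follow selection is classical in population genetics. Splitting a tournament
according to whether a given coordinate can affect its result is in the
spirit of the random-walk and biased steps of Sudholt and Witt~\cite{SW}. Our
contribution is to combine these ingredients into the single
recurrence~\eqref{eq:intro}.

\subsection{Notation}

We write $G=(V,F,v_0)$ for a finite acyclic directed graph in which $F(u)$ is
the set of out-neighbours of $u$ and every vertex is reachable from the root
$v_0$. Put $n=|V|$, $\Delta=\max_u|F(u)|$ and
$\Int(G)=\{u:F(u)\ne\emptyset\}$. Vertices outside $\Int(G)$ are
\emph{sinks}. A vertex $w\ne u$ is \emph{below} $u$ if a directed path leads
from $u$ to $w$. If $p(u,\cdot)$ is a distribution on $F(u)$ and
$B\subseteq V$, then $p(u,B)=\sum_{v\in B\cap F(u)}p(u,v)$. We write
$c^+=\max\{c,0\}$ and use natural logarithms.

\section{Impartial combinatorial games}\label{sect:games}

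The game $G$ starts at $v_0$. The players alternately move from the current
position $u$ to an element of $F(u)$, and a player who has to move from a
sink loses. A \emph{strategy} $x$ specifies a move $x(u)\in F(u)$ for each
$u\in\Int(G)$. When $x$ moves first against $y$, the set of positions visited
is denoted by $\Path(x,y)$. The set $\Opt(G)$ consists of the strategies
that, moving first, beat every opponent. As in~\cite{BL-main}, we assume
throughout that $\Opt(G)\ne\emptyset$.

\subsection{The Sprague--Grundy function}

The Sprague--Grundy value $h(u)$ is defined recursively as the least
non-negative integer not in $\{h(v):v\in F(u)\}$. Let $V_0=h^{-1}(0)$ and
$V_1=V\setminus V_0$. By definition, every move from $V_0$ leads into $V_1$,
and every position in $V_1$ has a move into $V_0$. The \emph{critical
positions} are the elements of
\[
  W_G=\{u\in V_1:F(u)\cap V_1\ne\emptyset\}.
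\]
We say that $x$ \emph{errs at} $u$ if $u\in W_G$ and $x(u)\in V_1$. The next
fact is classical (compare~\cite[Lemma~2.2]{BL-main}).

\begin{lemma}\label{lm:win}
Suppose that play has reached $w$, and that either $w\in V_1$ with $x$ to
move, or $w\in V_0$ with the opponent of $x$ to move. If $x$ does not err at
or below $w$, then $x$ wins.
\end{lemma}

\begin{proof}
From a non-critical position of $V_1$, all moves lead into $V_0$. Hence $x$
always moves from $V_1$ into $V_0$, and the opponent can only move back into
$V_1$. Play is finite and $V_1$ contains no sink, so the opponent is the one
who gets stuck.
\end{proof}

In particular $v_0\in V_1$, since otherwise a second player who never errs
would beat every strategy. Consequently, \emph{every strategy that never errs
is optimal}. If $W_G=\emptyset$, then all strategies are optimal and there is
nothing to learn. We therefore assume $W_G\ne\emptyset$, which forces
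$n\ge3$.

\section{UMDA}\label{sect:umda}

Fix $0<\gamma<1/\Delta$. A \emph{model} $p$ assigns to each $u\in\Int(G)$ a
distribution $p(u,\cdot)$ on $F(u)$ whose values are all at least $\gamma$.
We write $x\sim\Univ(p)$ if the moves $x(u)$ are drawn independently from
these distributions.

The algorithm enforces the border $\gamma$ as follows. Given a distribution
$q$ on a set $S$ with $|S|\le\Delta$, let
$\beta^+=\sum_{v\in S}(q(v)-\gamma)^+$ and
$\beta^-=\sum_{v\in S}(\gamma-q(v))^+$, and put
\[
  \pi_\gamma(q)(v)=\gamma+\lambda\,(q(v)-\gamma)^+,
  \qquad\text{where }\lambda=1-\beta^-/\beta^+.
\]
Since $\beta^+-\beta^-=1-\gamma|S|>0$, we have $0<\lambda\le1$, and
$\pi_\gamma(q)$ is a distribution with values at least $\gamma$. Moreover,
\begin{equation}\label{eq:border}
  \pi_\gamma(q)(v)\ge\gamma+\lambda(q(v)-\gamma)\ge\lambda q(v)
  \qquad\text{and}\qquad
  \frac1\lambda=1+\frac{\beta^-}{1-\gamma|S|}.
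\end{equation}

\begin{algorithm}[ht]
\caption{UMDA with binary tournament selection on $G$, with parameters $\mu$ and $\gamma$}
\label{alg:umda}
\begin{algorithmic}[1]
\State Let $p_0(u,\cdot)$ be uniform on $F(u)$ for each $u\in\Int(G)$.
\For{generation $t=0,1,2,\ldots$}
  \For{$j=1,\ldots,\mu$}
    \State Draw $x,y\sim\Univ(p_t)$ independently.
    \State Let $P_{t+1}(j)$ be the winner when $x$ moves first against $y$.
  \EndFor
  \For{$u\in\Int(G)$}
    \State Let $q_{t+1}(u,v)=|\{j:P_{t+1}(j)(u)=v\}|/\mu$ for each $v\in F(u)$.
    \State Let $p_{t+1}(u,\cdot)=\pi_\gamma(q_{t+1}(u,\cdot))$.
  \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

Every $p_t$ in Algorithm~\ref{alg:umda} is a model. The following lemma
describes a single tournament. Its point is that if play reaches $u$ and
exactly one contestant has a good move there, then that contestant usually
wins, \emph{whichever of the two is to move at $u$}.

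\begin{lemma}\label{lm:select}
Let $p$ be a model, let $x,y\sim\Univ(p)$ be independent, and let $z$ be the
winner when $x$ moves first. Fix $u\in W_G$ and put
$r=\prob(u\in\Path(x,y))$, $a=p(u,V_0)$ and $b=p(u,V_1)=1-a$.
\begin{enumerate}[label=\textup{\textbf{A\arabic*}}]
\item\label{A1} $(1-r)\,p(u,v)\le\prob(z(u)=v)\le2p(u,v)$ for every $v\in F(u)$.
\item\label{A2} If $p(w,V_1)\le\frac1{4n}$ for every critical $w$ below $u$,
  then $\prob(z(u)\in V_0)\ge a+\frac12rab$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $R$ be the event that play visits $u$. Changing $x(u)$ and $y(u)$ has no
effect on a play that avoids $u$. So the events $R^c\cap\{x\text{ wins}\}$
and $R^c\cap\{y\text{ wins}\}$ are each independent of $(x(u),y(u))$, whence
\begin{equation}\label{eq:avoid}
  \prob(R^c\text{ and }z(u)=v)=(1-r)\,p(u,v).
\end{equation}
Together with $z(u)\in\{x(u),y(u)\}$, this gives~\ref{A1}.

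For~\ref{A2}, consider the following three disjoint events.
\begin{enumerate}[label=(\roman*)]
\item $R$ holds and $x(u),y(u)\in V_0$.
\item $R$ holds, $x(u)\in V_0$, $y(u)\in V_1$, and $x$ does not err below $u$.
\item The same as (ii), with $x$ and $y$ exchanged in the last three conditions.
\end{enumerate}
Each implies $z(u)\in V_0$. This is clear for (i). In (ii), the move made at
$u$ either leaves $y$ to move from $V_0$ or leaves $x$ to move from $V_1$, so
$x$ wins by Lemma~\ref{lm:win}. Likewise $y$ wins in (iii).

As $G$ is acyclic, $R$ is independent of the moves of $x$ and $y$ at and
below $u$. By a union bound, each strategy errs somewhere below $u$ with
probability at most $1/4$. Thus (i) has probability $ra^2$, while (ii) and
(iii) each have probability at least $\frac34rab$. Adding~\eqref{eq:avoid}
over $v\in F(u)\cap V_0$, we get
\[
  \prob(z(u)\in V_0)\ge(1-r)a+ra^2+\tfrac32rab=a+\tfrac12rab.\qedhere
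\]
\end{proof}

\section{Switchability}\label{sect:switch}

Switchability measures how many moves must be prescribed, in any one play, to
steer the game to a given position.

\begin{definition}
Let $A$ be a set of edges of $G$. Its \emph{depth} is the largest number of
edges of $A$ on a directed path. A directed path is \emph{$A$-compatible} if,
whenever it leaves a vertex that has an outgoing edge in $A$, it does so
along an edge of $A$. We call $A$ a \emph{$v$-switcher} if every
$A$-compatible path from $v_0$ to a sink contains $v$. The
\emph{switchability} $s(v)$ is the least depth of a $v$-switcher.
\end{definition}

The edges of a path from $v_0$ to $v$ form a $v$-switcher, so $s(v)$ is well
defined. The next statement is~\cite[Lemma~4.5]{BL-main}, for which we give a
different proof.

\begin{lemma}\label{lm:visit}
If $p$ is a model and $x,y\sim\Univ(p)$ are independent, then
$\prob(v\in\Path(x,y))\ge\gamma^{s(v)}$ for every $v\in V$.
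\end{lemma}

\begin{proof}
No position is visited twice, so play is a random walk with transition
probabilities $p(u,w)$, stopped at a sink. Take a $v$-switcher $A$ of depth
$s(v)$. Let $c(u)$ be the probability that the walk started at $u$ is
$A$-compatible, and let $d(u)$ be the largest number of edges of $A$ on a
path starting at $u$. We show that $c(u)\ge\gamma^{d(u)}$ by induction from
the sinks, where $c(u)=1$. If some $(u,w)$ lies in $A$, then
$c(u)\ge\gamma c(w)\ge\gamma^{1+d(w)}\ge\gamma^{d(u)}$. Otherwise $c(u)$ is
an average of values $c(w)\ge\gamma^{d(w)}\ge\gamma^{d(u)}$ with $w\in F(u)$.
Hence $\prob(v\in\Path(x,y))\ge c(v_0)\ge\gamma^{s(v)}$.
\end{proof}

\section{Main result}\label{sect:main}

Each generation simulates $\mu$ games, so the \emph{runtime} of
Algorithm~\ref{alg:umda} is
\[
  T=\mu\cdot\min\{t:P_t\text{ contains an element of }\Opt(G)\}.
\]
The first assertion below is~\cite[Theorem~5.2]{BL-main}, with an explicit
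constant. The second is a refinement that the proof gives for free.

\begin{theorem}\label{thm:main}
Put $C=16000$ and $\hat s=\max_{v\in W_G}s(v)$, and let $K>0$. If
Algorithm~\ref{alg:umda} is run on $G$ with
\[
  \gamma=\frac1{20\Delta n}
  \qquad\text{and}\qquad
  \mu\ge C(K+\hat s+1)(20\Delta n)^{1+2\hat s}\log n,
\]
then
\[
  \prob\Bigl[T\ge C\mu\sum_{v\in W_G}(20\Delta n)^{s(v)}\log n\Bigr]\le n^{-K}.
\]
In fact $\prob[T\ge38\mu\Lambda\log n]\le n^{-K}$, where $\Lambda$ is the
maximum of $\sum_{v\in W_G\cap Q}(20\Delta n)^{s(v)}$ over directed paths $Q$.
\end{theorem}

We allot each critical position a block of generations, which starts when the
blocks of the positions below it have ended. One union bound controls all
sampling errors, and the rest of the argument is deterministic.

\begin{proof}
It suffices to prove the second assertion. As $n\ge3$, we have $\log n>1$ and
$1/\gamma\le20n^2\le n^5$. For $u\in W_G$ define recursively, with
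$\max\emptyset=0$,
\[
  \sigma(u)=\max\{\tau(w):w\in W_G\text{ is below }u\},\qquad
  \tau(u)=\sigma(u)+\bigl\lceil36\gamma^{-s(u)}\log n\bigr\rceil,
\]
and let $N=\max_{u\in W_G}\tau(u)$. Unwinding the recursion expresses $N$ as
a sum of block lengths over critical positions on one directed path. So
$N\le37\Lambda\log n$, and since $\Lambda\le n^{1+5\hat s}$,
\begin{equation}\label{eq:N}
  N+1<38\Lambda\log n\le n^{5\hat s+6}.
\end{equation}

For a tournament in generation $t$, conditional on $p_t$, let $r_t(u)$ be the
probability that play visits $u$, and let $m_t(u,v)$ be the probability that
the winner's move at $u$ is $v$. Call generation $t$ \emph{accurate} if
\begin{equation}\label{eq:accurate}
  |q_{t+1}(u,v)-m_t(u,v)|\le\tfrac1{20}\,r_t(u)\,p_t(u,v)
  \qquad\text{for all }u\in W_G\text{ and }v\in F(u).
\end{equation}
Given $p_t$, we have $\mu q_{t+1}(u,v)\sim\Bin(\mu,m_t(u,v))$, and
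$m_t(u,v)\le2p_t(u,v)$ by~\ref{A1}. By Theorem~\ref{thm:chernoff} and
Lemma~\ref{lm:visit}, a given pair $(u,v)$ violates~\eqref{eq:accurate} with
probability at most
\[
  2\exp\Bigl(-\frac{(\mu r_t(u)p_t(u,v)/20)^2}{5\mu p_t(u,v)}\Bigr)
  \le2\exp\Bigl(-\frac{\mu\gamma^{1+2\hat s}}{2000}\Bigr)
  \le2n^{-8(K+\hat s+1)}.
\]
There are at most $n^2/2$ pairs. By~\eqref{eq:N}, the probability that one of
the generations $0,\ldots,N$ is inaccurate is therefore at most
$n^{5\hat s+8-8(K+\hat s+1)}\le n^{-K}$. From now on, assume that they are all
accurate.

For $u\in W_G$, the odds of erring at $u$ are
\[
  \omega_t(u)=\frac{p_t(u,V_1)}{p_t(u,V_0)}=\frac1{p_t(u,V_0)}-1\le\frac1\gamma.
\]
Say that $u$ is \emph{learned at time $t$} if $\omega_t(u)\le\frac1{4n}$. This
implies $p_t(u,V_1)\le\frac1{4n}$.

\begin{claim}\label{clm:step}
Let $u\in W_G$ and $t\le N$, and suppose that every critical position below
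$u$ is learned at time $t$. Then $q_{t+1}(u,V_0)\ge p_t(u,V_0)$ and
\begin{equation}\label{eq:step}
  \omega_{t+1}(u)\le\Bigl(1-\frac{r_t(u)}4\Bigr)\omega_t(u)+\frac{r_t(u)}{18n}.
\end{equation}
\end{claim}

\begin{proof}[Proof of Claim~\ref{clm:step}]
Write $q=q_{t+1}(u,\cdot)$, $r=r_t(u)$, $a=p_t(u,V_0)$, $b=1-a$ and
$\omega=b/a$.

\emph{Selection.} The sampling errors on $V_0$ and on $V_1$ are equal and
opposite. By~\eqref{eq:accurate}, their size is at most
$\frac1{20}r\min\{a,b\}\le\frac1{10}rab$. So~\ref{A2} gives
$q(V_0)\ge a(1+\frac25rb)\ge a$, and since $rb\le1$,
\begin{equation}\label{eq:gain}
  \frac1{q(V_0)}\le\frac1a\Bigl(1-\frac{\frac25rb}{1+\frac25rb}\Bigr)
  \le1+\omega-\tfrac27r\omega.
\end{equation}

\emph{Border.} By~\ref{A1} and~\eqref{eq:accurate}, each $v\in F(u)$ satisfies
$q(v)\ge(1-\frac{21}{20}r)\,p_t(u,v)$. As $p_t(u,v)\ge\gamma$ and $q(v)\ge0$,
it follows that $q(v)\ge(1-\frac{21}{20}r)\gamma$. Thus
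$\beta^-\le\frac{21}{20}r\gamma\Delta$ when $\pi_\gamma$ is applied to $q$,
and~\eqref{eq:border} gives
\begin{equation}\label{eq:loss}
  \frac{q(V_0)}{p_{t+1}(u,V_0)}\le\frac1\lambda
  \le1+\frac{21r}{20(20n-1)}\le1+\frac r{18n}.
\end{equation}

Multiplying~\eqref{eq:gain} by~\eqref{eq:loss} and subtracting $1$, we obtain
\[
  \omega_{t+1}(u)\le\omega-\tfrac27r\omega+\frac{r(1+\omega)}{18n}.
\]
This implies~\eqref{eq:step}, because
$\frac27-\frac1{18n}\ge\frac27-\frac1{54}>\frac14$.
\end{proof}

We now show, by induction from the end of the game, that each $u\in W_G$ is
learned at all times $t$ with $\tau(u)\le t\le N$. By the inductive
hypothesis, Claim~\ref{clm:step} applies to $u$ whenever
$\sigma(u)\le t\le N$. Put $\xi_t=(\omega_t(u)-\frac2{9n})^+$. For these $t$,
inequality~\eqref{eq:step} and Lemma~\ref{lm:visit} give
\[
  \xi_{t+1}\le\bigl(1-r_t(u)/4\bigr)\xi_t\le\bigl(1-\gamma^{s(u)}/4\bigr)\xi_t.
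\]
Since $\xi_{\sigma(u)}\le1/\gamma$, for $\tau(u)\le t\le N$ we have
\[
  \xi_t\le\frac1\gamma\exp\Bigl(-\frac{\gamma^{s(u)}(\tau(u)-\sigma(u))}4\Bigr)
  \le20n^2\cdot n^{-9}\le\frac1{36n},
\]
where the last step uses $n^6\ge720$. Hence
$\omega_t(u)\le\frac2{9n}+\frac1{36n}=\frac1{4n}$, completing the induction.

At time $N$, all critical positions are learned. So Claim~\ref{clm:step}
gives $q_{N+1}(u,V_1)\le p_N(u,V_1)\le\frac1{4n}$ for every $u\in W_G$.
Summing over $u$, at most a quarter of the members of $P_{N+1}$ err anywhere,
and the others are optimal. By~\eqref{eq:N},
$T\le\mu(N+1)<38\mu\Lambda\log n$.
\end{proof}

\section{Applications}\label{sect:applications}

For particular games, it is convenient to have a bound in terms of
$\overline s=\max_{v\in V}s(v)$.

\begin{corollary}\label{cor:main}
Suppose that every play of $G$ lasts at most $\ell$ moves, and let $K>0$. If
$\gamma=1/(20\Delta n)$ and
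$\mu=\lceil C(K+\overline s+1)(20\Delta n)^{1+2\overline s}\log n\rceil$, then
\[
  \prob\bigl[T\ge C^2(K+\overline s+1)\,\ell\,(20\Delta n)^{1+3\overline s}\log^2n\bigr]\le n^{-K}.
\]
\end{corollary}

\begin{proof}
A directed path contains at most $\ell$ non-sink positions, so
$\Lambda\le\ell(20\Delta n)^{\overline s}$. Apply the second assertion of
Theorem~\ref{thm:main}, noting that $\hat s\le\overline s$, that rounding up
at most doubles $\mu$, and that $76\le C$.
\end{proof}

We may always take $\ell=n$, so this implies~\cite[Corollary~5.5]{BL-main},
which has $20\Delta n$ in place of $\ell$. That corollary, combined with
estimates for $\Delta$ and $\overline s$, is the source of the polynomial
runtimes for Subtraction Nim and Silver Dollar and the quasipolynomial
runtimes for Turning Turtles and Chomp in~\cite[Section~6]{BL-main}.

\section{Concluding remarks}

Switchability enters the proof only through the bound
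$r_t(u)\ge\gamma^{s(u)}$. This bound determines the population size needed
for~\eqref{eq:accurate} and the speed of the contraction
in~\eqref{eq:step}, but it plays no part in Claim~\ref{clm:step}. The claim
can therefore be reused with sharper estimates of how often self-play visits
each position. Finding such estimates for broad classes of games seems the
natural route to better runtimes. We have made no attempt to optimise the
constants.

\appendix

\section{Preliminary results}

We use the Chernoff bound in the following form, obtained by adding the two
tail estimates of~\cite[Theorem~2.1]{JLR}.

\begin{theorem}\label{thm:chernoff}
For $X\sim\Bin(\mu,m)$ and $\delta>0$,
\[
  \prob\bigl(|X-\mu m|\ge\delta\bigr)\le2\exp\Bigl(-\frac{\delta^2}{2\mu m+2\delta/3}\Bigr).
\]
\end{theorem}

\end{document}
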